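\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{An entropy bound on the trace function of a hypergraph\\ and its optimality under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shahrokhi proved that a hypergraph $H$ of degeneracy $\hat\delta(H)$ has at most $\hat\delta(H)k$ nonempty traces on any $k$ vertices. On $n$ vertices, this coefficient can exceed the best possible one, $\rho(H)$, by a factor of order $n$. We replace degeneracy by a parameter $\lambda(H)$ that is computed in polynomial time, is never larger than $\hat\delta(H)$, and is within a factor $O(\log 2n\cdot\log\log 4\rho(H))$ of $\rho(H)$. For inputs of size $N$ this factor is $O(\log N\log\log N)$, whereas spanning trees of low crossing number give $O(\log^2N)$. Assuming the Gap Exponential Time Hypothesis, no polynomial time algorithm achieves a factor $o(\log N\log\log N)$, even for neighborhood hypergraphs of graphs. Applications to VC dimension and domination theory are included.
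\end{abstract}

\section{Introduction and Summary}

Let $H=(V,E)$ be a hypergraph with $n$ vertices and $m$ distinct edges, at least one of them nonempty. Its {\it size} is $N=n+m$. The {\it trace} of an edge $e$ on $S\subseteq V$ is $e\cap S$, and the distinct traces on $S$ are the edges of the {\it restriction} $H[S]$. For $1\le k\le n$, the {\it trace function} $T[H,k]$ is the largest number of nonempty traces on a set of $k$ vertices. The {\it VC dimension} $vc(H)$ is the largest size of a set all of whose subsets are traces. The {\it degeneracy} $\hat\delta(H)$ is the largest minimum degree of a restriction of $H$. It is found in polynomial time by repeatedly deleting a vertex of minimum degree \cite{Sha}. We write $\log$ for $\log_2$.

The Sauer--Shelah Lemma \cite{Sa,Sh} gives $T[H,k]\le\sum_{i\le vc(H)}\binom ki$. Bounds that are linear in $k$ are known in terms of the maximum degree (see \cite{BFS}) and, for neighborhoods in graphs, in terms of width parameters (see \cite{BFLP} for recent tight results). The main lemma of Shahrokhi \cite{Sha} gives, for every hypergraph,
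\begin{equation}\label{old}
T[H,k]\le \hat\delta(H)\,k .
\end{equation}
It is stated there for the {\it reduced degeneracy}. That parameter equals $\hat\delta(H)$: one inequality is Observation 1.1 of \cite{Sha}, and the other holds because every restriction is a pseudo induced subhypergraph of itself.

The smallest coefficient for which such an inequality holds is
$$\rho(H)=\max_{1\le k\le n}\frac{T[H,k]}{k}.$$
The merit of (\ref{old}) is that its coefficient is easy to compute, but it can be far from $\rho(H)$. For example, let $n$ be even and let the edges be the intervals of length $n/2$ in a cycle of length $n$. Then $\hat\delta(H)\ge n/2$. On the other hand $\rho(H)\le2$, since each vertex enters and leaves a rotating interval once.

Our main result strengthens (\ref{old}) to a bound whose coefficient is close to $\rho(H)$ for every hypergraph.

\begin{theorem}\label{main}
A deterministic polynomial time algorithm computes, for any hypergraph $H$, a number $\lambda(H)\le\hat\delta(H)$ such that
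$$T[H,k]\le\lambda(H)\,k\qquad(1\le k\le n)$$
and
$$\lambda(H)=O\big(\rho(H)\cdot\log 2n\cdot\log\log4\rho(H)\big).$$
It also finds a nonempty set $S$ with $r|S|$ nonempty traces, where $\lambda(H)=O(r\log 2n\log\log 4r)$.
\end{theorem}

In the example above, the coefficient drops from at least $n/2$ to $O(\log n)$. Theorem \ref{full} proves more: the algorithm matches every valid bound $T[H,k]\le\sigma k+\beta$ with $\sigma\ge1$ and $\beta\ge0$, losing a factor $O(\log2n\log\log4\sigma)$ in $\sigma$ and a factor $6$ in $\beta$.

An algorithm {\it approximates $\rho$ within $f$} if it returns a number between $\rho(H)$ and $f\rho(H)$. As $\rho(H)\le m$, Theorem \ref{main} gives $f=O(\log N\log\log N)$. Our second result shows that, under the Gap Exponential Time Hypothesis (Gap-ETH, stated below), both logarithmic factors are necessary.

\begin{theorem}\label{hard}
No deterministic polynomial time algorithm approximates $\rho$
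\begin{enumerate}[(i)]
\item within a constant, unless ${\rm P}={\rm NP}$;
\item within $(\log N)^{1-\xi}$ for a fixed $\xi>0$, unless NP has deterministic quasi-polynomial time algorithms;
\item within $o(\log N\log\log N)$, unless Gap-ETH is false.
\end{enumerate}
\end{theorem}

These results concern the best linear bound on the trace function. We do not claim to approximate an individual value $T[H,k]$, which is the Max Partial VC Dimension problem of \cite{BFS}.

\subsection{Connections to spanning trees of low crossing number}

Suppose that a tree has node set $E\cup\{\emptyset\}$, and that every $v\in V$ belongs to exactly one end of at most $\kappa$ tree edges. Then $T[H,k]\le\kappa k$. The reweighting method of Chazelle and Welzl \cite{CW}, combined with Haussler's packing lemma \cite{Ha}, constructs a tree with $\kappa=O(\rho\log 2\rho\log 2n)$. See \cite{HP} for an approach through linear programming and \cite{DK,BDPST} for fast algorithms in this area. To our knowledge, this is the best approximation of $\rho$ that follows from earlier work. Its ratio is $O(\log^2N)$ in terms of the size. Theorem \ref{main} replaces $\log 2\rho$ by $\log\log4\rho$; when $\rho$ is bounded, both methods give $O(\log 2n)$.

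The gain comes from merging whole classes of edges instead of pairs, and paying for a class by its entropy. Passing repeatedly to representatives of classes is an idea from \cite{HP,DK}. Greedy selection by entropy was used for the test set problem by Berman, DasGupta and Kao \cite{BDK}.

\subsection{Connections to hardness of approximation}

The two factors in Theorem \ref{hard} have separate sources. The factor $\log\log N$ comes from a product of set cover instances of the kind introduced by Lund and Yannakakis \cite{LY}. The factor $\log N$ comes from superposing tests at geometrically growing scales, an idea used for Unique Coverage in \cite{DFHS,GL}. A substitution then multiplies the two gaps. We know of no earlier inapproximability result for $\rho$.

Section 2 contains the main lemma and the proof of Theorem \ref{main}. Section 3 proves Theorem \ref{hard}, and Section 4 gives the applications. We close this section with the known results and the hypothesis used in Section 3.

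A {\it formula} is a list of $M$ clauses with three literals each. It is {\it $\epsilon$-far} if every assignment violates at least $\epsilon M$ clauses. By the PCP theorem \cite{AS,ALMSS}, for some $\epsilon>0$ it is NP-hard to distinguish satisfiable formulas from $\epsilon$-far ones. Gap-ETH \cite{Di,MR} asserts that, for some $\epsilon,\gamma>0$, no algorithm distinguishes them in time $O(2^{\gamma M})$.

An {\it occurrence} is a clause together with one of its three positions. In the {\it $\nu$-fold game}, $\nu$ occurrences are drawn uniformly and independently. One player sees their clauses and gives a satisfying assignment for each clause. The other sees their variables and gives a value for each. The players win if they agree at all $\nu$ occurrences. The parallel repetition theorem gives the following.

\begin{theorem}[Raz \cite{Ra}]\label{raz}
For every $\epsilon>0$ there is a positive integer $q$ such that, for every $(\epsilon/2)$-far formula and every $\nu\ge0$, the $\nu$-fold game is won with probability at most $(1-1/q)^\nu$.
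\end{theorem}

\begin{theorem}[General Hypercontractivity Theorem, {\cite[Chapter 10]{OD}}]\label{hyp}
Give $\{1,\dots,B\}^\ell$ the uniform measure. Let ${\rm N}_\theta$ be the averaging operator that independently keeps each coordinate with probability $\theta$ and resamples it otherwise. If $p>2$, $1/p+1/p'=1$ and $0\le\theta\le(p-1)^{-1/2}B^{1/p-1/2}$, then $\|{\rm N}_\theta f\|_2\le\|f\|_{p'}$ for every real function $f$.
\end{theorem}

\section{Main lemma}

For a family $F$ of subsets of $V$, let $t(F,S)$ be the number of its distinct traces on $S$, {\it including} the empty trace if it occurs. Let $d_F(v)$ be the number of members of $F$ that contain $v$, and let $h(p)=-p\log p-(1-p)\log(1-p)$. For $c=|F|\ge2$ put
$$w^*_F(v)=\frac{c-1}{\log c}\;h\!\left(\frac{d_F(v)}{c}\right),$$
and put $w^*_F(v)=0$ when $|F|=1$.

\begin{lm}\label{entropy}
Let $P$ be a partition of a family $A$, and let $A'$ consist of one member from each class of $P$. Then, for every $S\subseteq V$,
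$$t(A,S)\le t(A',S)+\sum_{v\in S}\sum_{F\in P}w^*_F(v).$$
\end{lm}

{\bf Proof.} Each class $F$ has at most $t(F,S)-1$ traces other than that of its representative. So it suffices to prove
\begin{equation}\label{class}
t(F,S)-1\le\sum_{v\in S}w^*_F(v)
\end{equation}
when $c=|F|\ge2$. Let the $t=t(F,S)$ traces have multiplicities $c_1,\dots,c_t$. By convexity, $x\log x\le(x-1)\frac{c\log c}{c-1}$ for $1\le x\le c$. Hence the trace of a uniformly random member of $F$ has entropy
$$\log c-\frac1c\sum_ic_i\log c_i\ \ge\ \log c-\frac{c-t}{c-1}\log c\ =\ \frac{t-1}{c-1}\log c .$$
By subadditivity, this entropy is at most $\sum_{v\in S}h(d_F(v)/c)$. This proves (\ref{class}). $\Box$

\medskip
By (\ref{class}) with $S=\{v\}$, every nonzero $w^*_F(v)$ is at least $1$. We can therefore compute, in polynomial time and by a fixed rule, integers $w_F(v)$ with $w_F^*(v)\le w_F(v)\le3w_F^*(v)$. Define
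$$w_P(v)=\sum_{F\in P}w_F(v),\qquad w(P)=\max_{v\in V}w_P(v),\qquad g(x)=36(2+\ln\log6x).$$
The next lemma finds a partition with few classes and small weight, together with a set that has many traces.

\begin{lm}\label{greedy}
Given a family $A$ of $a\ge2$ distinct subsets of $V$, one can find in polynomial time a partition $P$ of $A$ into at most $a/2$ classes and a nonempty set $S\subseteq V$ such that $r=(t(A,S)-1)/|S|$ satisfies
$$r\ge1,\qquad r|S|\ge a/3,\qquad w(P)\le r\,g(r).$$
\end{lm}

{\bf Proof.} Start with $P_0=\{A\}$. As long as $|P_i|\le a/2$, choose a vertex $v_{i+1}$ that maximizes $w_{P_i}$, and obtain $P_{i+1}$ by splitting the classes according to membership of $v_{i+1}$. Some class of $P_i$ has two members, so the maximum is positive. Thus every step splits a class, and no vertex is chosen twice.

Suppose that there are $s$ steps. Let $S=\{v_1,\dots,v_s\}$, and let $P$ be a partition of least weight among $P_0,\dots,P_{s-1}$. We have $t(A,S)=|P_s|\ge s+1$, so $r\ge1$. Also $rs\ge\lfloor a/2\rfloor\ge a/3$ and $s\le|P_{s-1}|\le a/2$. Therefore $K=2a/s$ satisfies $4\le K\le6r$.

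Call the split of a class {\it heavy} if both parts have at least $K$ members, and {\it light} otherwise. The classes that appear during the process form a binary tree. Those with at least $K$ members form a subtree, possibly empty. The leaves of this subtree are disjoint, so there are at most $a/K$ of them, and hence at most $a/K=s/2$ heavy splits.

Give the split of $F$ by $v$ the weight $w_F(v)$. At least $s/2$ steps contain only light splits, and the splits in each step have total weight at least $w(P)$. So the light splits have total weight at least $s\,w(P)/2$.

Consider a light split of a class of size $c$ whose smaller part has size $b$, with ties broken arbitrarily. Since $h(p)\le2p\log(1/p)$ for $0<p\le1/2$, its weight is at most $6b(1-\log b/\log c)$. Charge $6(1-\log b/\log c)$ to each member of the smaller part.

Fix a member of $A$, and let $(c_1,b_1),\dots,(c_y,b_y)$ describe the successive splits that charge it. Then
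$$K>b_1\ge c_2>b_2\ge c_3>\cdots .$$
The first and last charges are each at most $6$. For $1<i<y$ we have $b_i\ge c_{i+1}\ge2$, and $1-x\le\ln(1/x)$ gives
$$1-\frac{\log b_i}{\log c_i}\le\ln\log c_i-\ln\log b_i\le\ln\log b_{i-1}-\ln\log b_i .$$
These terms telescope, so the member is charged at most $6(2+\ln\log K)$. Consequently $s\,w(P)/2\le6a(2+\ln\log K)$, that is,
$$w(P)\le6K(2+\ln\log K)\le r\,g(r).\qquad\Box$$

\medskip
We now iterate. Let $A_0=E\cup\{\emptyset\}$. While $|A_i|\ge2$, apply Lemma \ref{greedy} to $A_i$, obtaining a partition $P^{(i)}$, a set $S_i$ and a ratio $r_i$. Let $A_{i+1}$ consist of one representative of each class, with $\emptyset$ representing its own class. Then $|A_{i+1}|\le|A_i|/2$, and the process ends with $A_z=\{\emptyset\}$ for some $z\ge1$. Fix any rule for the choices involved, and put
$$H_j=(V,A_j),\qquad\Lambda_j=\sum_{i<j}w(P^{(i)}),\qquad\lambda(H)=\min_{0\le j\le z}\big(\Lambda_j+\hat\delta(H_j)\big).$$

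\begin{theorem}\label{full}
The following hold for every hypergraph $H$.
\begin{enumerate}[(i)]
\item For $0\le j\le z$ and $1\le k\le n$,
$$T[H,k]\le\Lambda_jk+T[H_j,k]\le\Lambda_jk+\min\{|A_j|-1,\ \hat\delta(H_j)k\}.$$
\item For $1\le j\le z$ and $r=\max_{i<j}r_i$, we have $r\le\rho(H)$ and
$$\Lambda_j\le r\,g(r)(\log n+5).$$
\item Suppose that $T[H,k]\le\sigma k+\beta$ for all $1\le k\le n$, where $\sigma\ge1$ and $\beta\ge0$. Then for some $j$,
$$|A_j|-1\le6\beta\qquad\mbox{and}\qquad\Lambda_j\le2\sigma\,g(2\sigma)(\log n+5).$$
\end{enumerate}
\end{theorem}

{\bf Proof.} Since $\emptyset\in A_i$, the number of nonempty traces of $H_i$ on $S$ is $t(A_i,S)-1$. For (i), apply Lemma \ref{entropy} to $A_0,\dots,A_{j-1}$ in turn, and then apply (\ref{old}) to $H_j$.

For (ii), note that $r_i|S_i|\le T[H,|S_i|]$, so $r\le\rho(H)$. By Lemma \ref{greedy}, $|A_0|\le3r_0|S_0|\le3rn$. Thus at most $\log(3n)+1$ indices $i$ have $|A_i|>r$. For the other indices $i<j$ we use $r_i\le|A_i|$; as these sizes at least halve at each step, their sum is at most $2r$. Hence $\sum_{i<j}r_i\le r(\log n+5)$. Finally, $w(P^{(i)})\le r_i\,g(r)$ for $i<j$.

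For (iii), let $j$ be the first index with $|A_j|-1\le6\beta$. If $j=0$, we are done. For $i<j$ we have $2\beta<|A_i|/3\le r_i|S_i|\le\sigma|S_i|+\beta$. It follows that $r_i\le2\sigma$, and (ii) applies. $\Box$

\medskip
{\bf Proof of Theorem \ref{main}.} Theorem \ref{full}(i) gives $T[H,k]\le\lambda(H)k$. The term $j=0$ in the definition of $\lambda(H)$ is $\hat\delta(H)$. The term $j=z$ is $\Lambda_z$, which is bounded in Theorem \ref{full}(ii). For $S$, take a set $S_i$ with the largest $r_i$; the hypergraph $H$ has at least $r_i|S_i|$ nonempty traces on it. There are at most $\log(m+1)$ rounds, each taking polynomial time. $\Box$

\begin{rem}
{\rm The lemma of \cite{Sha} also gives $T[H,k]\le\hat\delta(H)(k-i)+T[H,i]$ for $0\le i\le k$, where $T[H,0]=0$. This can be used for the term $T[H_j,k]$ in Theorem \ref{full}(i). By itself it gains at most a factor $2$ over (\ref{old}) when $k\ge2i$.}
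\end{rem}

\section{Optimality of the bound}

Fix $\epsilon>0$ small enough for the PCP theorem, and for Gap-ETH when that is assumed. Let $q$ be as in Theorem \ref{raz}, and put $\eta=1/(2q^2)$. Throughout this section, $\varphi$ is a formula with $M$ clauses, $M$ is large, and ``far'' means $\epsilon$-far. Implied constants depend only on $\epsilon$ unless stated otherwise. For a hypergraph $G$, we write $t(G,S)$ for the number of traces of its edge set.

We use two operations. The {\it product} of hypergraphs $G,G'$ on disjoint vertex sets has all unions $e\cup e'$ as edges. It satisfies
$$t(G\times G',S\cup S')=t(G,S)\,t(G',S').$$
To form the {\it tagged union} of a list of families $F_1,\dots,F_p$, add $\lceil\log p\rceil$ new vertices, called tags, and choose distinct subsets $Z_1,\dots,Z_p$ of them. The edges are the sets $Z_i\cup e$ with $e\in F_i$. The number of traces on $S$ is at most $\sum_it(F_i,S)$, with equality if $S$ contains all the tags.

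\subsection{A system of tests}

Let $U$ be a set of {\it questions}. Each $u\in U$ has a set $W_u$ of {\it labels}; these sets are disjoint, and $W$ is their union. A {\it labeling} chooses a label $a_u\in W_u$ for some of the questions $u$. A {\it test} is a tuple $(u,u',\pi,\pi')$ with $\pi:W_u\to\{0,1\}^\ell$ and $\pi':W_{u'}\to\{0,1\}^\ell$. A pair of labelings $(a,a')$ {\it passes} the test if $a_u$ and $a'_{u'}$ are defined and $\pi(a_u)=\pi'(a'_{u'})$.

\begin{lm}\label{tests}
Let $1\le\ell\le M/2$, $B=\lceil M/\ell\rceil$ and $\alpha=1/(4\log B)$. In time $B^{O(\ell)}$ one can construct a set $U$ of $B^\ell$ questions, label sets with $|W_u|\le8^\ell$, and a list $\mathcal T$ of at least $|U|^2$ tests, with the following properties.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, there is a labeling $a$ of all questions such that $(a,a)$ passes every test.
\item If $\varphi$ is far, every pair of labelings passes at most a fraction $2^{1-\eta\ell}$ of the tests.
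\item In a uniformly random test, each of $u,u'$ takes any given value with probability at most $2/|U|$. Moreover, every $f:U\to[0,1]$ with mean $\bar f$ satisfies $\Ex f(u)f(u')\le2\bar f^{\,1+\alpha}$.
\end{enumerate}
\end{lm}

{\bf Proof.} Repeat some clauses so that there are exactly $B\ell\le2M$ of them. A far formula remains $(\epsilon/2)$-far. Divide the clauses into $\ell$ blocks of size $B$. A question consists of one clause from each block. Its labels are the assignments to the variables of these clauses that satisfy all of them.

Let $\Omega=U\times\{1,\dots,3(q+1)\}^\ell$. For $\omega=(u,p_1,\dots,p_\ell)\in\Omega$, call block $i$ {\it active} if $p_i\le3$. An active block selects position $p_i$ of its clause in $u$. Let $y(\omega)$ be the set of variables at the selected occurrences, and let $\Omega_y=\{\omega:y(\omega)=y\}$.

Every ordered pair $\omega,\omega'\in\Omega_y$, with questions $u,u'$, defines a test. Its two maps restrict a label to $y$, list the values in a fixed order of the variables, and pad with zeros to length $\ell$. Put this test into $\mathcal T$ exactly $\lceil|\Omega|/|\Omega_y|\rceil$ times. Then $|\Omega|^2\le|\mathcal T|\le2|\Omega|^2$. Since $M\le B^\ell$, the construction takes time $B^{O(\ell)}$. Property (a) follows by restricting a satisfying assignment.

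In the {\it ideal} distribution, $\omega$ is uniform in $\Omega$ and $\omega'$ is uniform in $\Omega_{y(\omega)}$. The probability of any pair under the uniform distribution on $\mathcal T$ is at most twice its ideal probability. It suffices, therefore, to prove (b) and (c) for the ideal distribution without the factor $2$. In that distribution, $u$ and $u'$ are uniform, and they are independent and identically distributed given $y$.

For (b), suppose that $(a,a')$ passes with ideal probability $p$. By choosing the best $\omega'$ for each $y$, we obtain assignments $b(y)$ to the sets $y$ such that, with probability at least $p$, the label $a_u$ is defined and restricts to $b(y)$.

Play the $\nu$-fold game on the padded formula, where $\nu$ is Poisson with mean $\ell/q$. The second player answers according to $b(y)$, where $y$ is the set of variables received. If the first player receives at most one clause from each block, counted with multiplicity, that player completes them to a question $u$ by uniformly random clauses from the other blocks, and answers according to $a_u$. Answers not determined by these rules are arbitrary.

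The numbers of draws in the blocks are independent Poisson variables with mean $1/q$. They are all at most $1$ with probability
$$\big(e^{-1/q}(1+1/q)\big)^\ell\ge e^{-\eta\ell}.$$
Given this event, the blocks are drawn independently with probability $1/(q+1)$ each, and $(u,y)$ has the same distribution as for a uniform $\omega$. Theorem \ref{raz} now gives
$$p\,e^{-\eta\ell}\le\Ex(1-1/q)^\nu=e^{-2\eta\ell},$$
so $p\le2^{-\eta\ell}$.

For (c), let $Z$ be the set of selected occurrences, and let $\theta=1/(q+1)\le1/2$. Since $Z$ determines $y$, Jensen's inequality gives
$$\Ex f(u)f(u')=\Ex\big(\Ex[f(u)\mid y]^2\big)\le\Ex\big(\Ex[f(u)\mid Z]^2\big)=\langle f,{\rm N}_\theta f\rangle=\|{\rm N}_{\sqrt\theta}f\|_2^2 .$$
As $\alpha\le1/4$, we have $\frac{1-\alpha}{1+\alpha}B^{-\alpha}\ge\frac35\,2^{-1/4}>\theta$. So Theorem \ref{hyp} applies with exponent $2/(1-\alpha)$, and bounds the last expression by $\|f\|_{2/(1+\alpha)}^2\le\bar f^{\,1+\alpha}$. $\Box$

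\subsection{The factor $\log\log N$}

\begin{lm}\label{inner}
For any integer $1\le C\le\log M$, one can construct in time $M^{2^{O(C)}}$ integers $K\ge k\ge M$ and a hypergraph $G$, with at most $K$ vertices and at most $K$ edges, such that the following hold.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then $t(G,S)=K$ for some $S$ with $|S|\le k$.
\item If $\varphi$ is far, then $t(G,S)=O\big(K|S|/(Ck)\big)$ for every nonempty $S$.
\end{enumerate}
\end{lm}

{\bf Proof.} Apply Lemma \ref{tests} with the least $\ell$ for which $2^{1-\eta\ell}\le1/(64C^2)$. Thus $\ell=O(\log2C)$. Take two disjoint copies $W^1,W^2$ of $W$. For each test in $\mathcal T$ and each function $\psi:\{0,1\}^\ell\to\{0,1\}$, form the set
$$D=\{a\in W^1_u:\psi(\pi(a))=0\}\cup\{a'\in W^2_{u'}:\psi(\pi'(a'))=1\}.$$
This gives a list of $Q=|\mathcal T|2^{2^\ell}$ sets. Let $G_0$ be the tagged union of the families $\{\emptyset,D\}$, and put $k_0=2|U|+\lceil\log Q\rceil$. Since $|U|=B^\ell\ge2^\ell$, we have $k_0=O(|U|)$.

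If $\varphi$ is satisfiable, the two copies of the labeling in Lemma \ref{tests}(a) together meet every $D$. Adding the tags gives $k_0$ vertices with $2Q$ traces.

Suppose that $\varphi$ is far and $|S|\le C|U|$. For a random test, the expected value of $|S\cap W^1_u|+|S\cap W^2_{u'}|$ is at most $2C$. So for at least half of the tests this sum is at most $4C$; call these tests {\it small}.

Choose two labelings by taking, for each $u$, independent uniform members of $S\cap W^1_u$ and $S\cap W^2_u$ whenever these sets are nonempty. If $\pi(S\cap W^1_u)$ and $\pi'(S\cap W^2_{u'})$ intersect in a small test, that test is passed with probability at least $(4C)^{-2}$. By Lemma \ref{tests}(b), such tests form at most a quarter of $\mathcal T$.

Thus at least a quarter of the tests are small and have disjoint images. For each of them, at least a fraction $2^{-4C}$ of the functions $\psi$ equal $1$ on the first image and $0$ on the second. The corresponding sets $D$ miss $S$. Hence
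\begin{equation}\label{miss}
t(G_0,S)\le2Q(1-2^{-4C-3})\qquad\mbox{whenever }|S|\le C|U|.
\end{equation}

Put $r=C2^{4C+4}$ and $k_1=rk_0$. Let $G$ be the product of $r$ copies of $G_0$ and one hypergraph on $k_1$ vertices whose edges are the singletons. Put $K=(2Q)^rk_1$ and $k=2k_1$. Then $K\ge k\ge|U|\ge M$. The hypergraph $G$ has at most $K$ edges and at most $(8^\ell+1)k_1\le K$ vertices. The time bound follows from $r\log(2Q)=2^{O(C)}\log M$. For (a), take the $k_0$ vertices found above in each copy of $G_0$, and all vertices of the last factor.

For (b), first let $1\le|S|\le Cr|U|/2$. Then (\ref{miss}) applies in at least $r/2$ copies of $G_0$, and the last factor has at most $|S|+1$ traces. Therefore
$$t(G,S)\le(2Q)^re^{-C}(|S|+1)\le\frac{4K|S|}{Ck}.$$
Larger sets have $|S|=\Omega(Ck)$, and for them the bound $t(G,S)\le K$ suffices. $\Box$

\subsection{The factor $\log N$}

For $x:W\to[0,\infty)$ and $X\subseteq W$, write $x(X)=\sum_{a\in X}x(a)$.

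\begin{lm}\label{outer}
Let $4/\eta\le\ell\le M/2$, and let $B,U,W$ be as in Lemma \ref{tests}. In time $B^{O(\ell)}$ one can construct a number $\tau\ge1$ and a list $\mathcal P$ of pairs $(X,X')$ of subsets of $W$ such that the following hold.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, some $W_0\subseteq W$ of size $|U|$ meets both sets in $\Omega(\ell\tau|U|)$ of the pairs.
\item If $\varphi$ is far, then for every $x:W\to[0,\infty)$,
$$\Phi(x):=\sum_{(X,X')\in\mathcal P}\min\{1,x(X)\}\min\{1,x(X')\}=O(\tau\log B)\,x(W).$$
\end{enumerate}
\end{lm}

{\bf Proof.} Put $J=\lfloor\eta\ell/4\rfloor\ge1$ and $\tau=2^\ell|\mathcal T|/|U|$. Identify $\{0,1\}^\ell$ linearly with the field of order $2^\ell$, and let $\chi_{j,\zeta}(\beta)$ be the first $j$ bits of the product $\zeta\beta$. For uniform $\zeta$, two distinct strings have the same image with probability $2^{-j}$. For each test in $\mathcal T$, each $1\le j\le J$, each $\zeta$ and each $b\in\{0,1\}^j$, put into $\mathcal P$ the pair
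$$X=\{a\in W_u:\chi_{j,\zeta}(\pi(a))=b\},\qquad X'=\{a'\in W_{u'}:\chi_{j,\zeta}(\pi'(a'))=b\}.$$

For (a), let $W_0$ consist of the labels in Lemma \ref{tests}(a). For each test, $j$ and $\zeta$, it meets both sets for one value of $b$. This gives $J\tau|U|$ pairs.

For (b), put $x_u=x(W_u)$ and $\bar x=x(W)/|U|$. For a fixed test, let
$$Y_j=\Ex_\zeta\sum_b\min\{1,x(X)\}\min\{1,x(X')\},\qquad I=\sum_{\pi(a)=\pi'(a')}x(a)x(a').$$
Then $\Phi(x)=\tau|U|\sum_j\Ex Y_j$, where the expectation is over a uniform test. We must show that $\sum_j\Ex Y_j=O(\bar x/\alpha)$. As $b$ varies, the sets $X$ partition $W_u$ and the sets $X'$ partition $W_{u'}$. Together with the collision probability, this gives
\begin{equation}\label{two}
Y_j\le\min\{2^j,\ x_u,\ x_{u'},\ x_ux_{u'}\},\qquad Y_j\le I+2^{-j}x_ux_{u'} .
\end{equation}
For $j\ge0$, let $f_j(u)=\min\{1,x_u/2^j\}$. Its mean is at most $\min\{1,\bar x/2^j\}$.

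{\it Case 1: $\bar x\ge2^{-J}$.} Let $I_j=I$ if both $x_u$ and $x_{u'}$ are less than $2^j$, and let $I_j=0$ otherwise. Using the second inequality of (\ref{two}) in the former situation and the first in the latter, we obtain
$$Y_j\le2^jf_j(u)f_j(u')+I_j .$$
Choose two independent random labelings in which each question $u$ with $x_u<2^j$ receives $a\in W_u$ with probability $x(a)/2^j$, and the other questions receive no label. They pass a test with probability $I_j/4^j$. By Lemma \ref{tests}(b),
$$\sum_{j=1}^J\Ex I_j\le\sum_{j=1}^J4^j\,2^{1-4J}\le3\cdot4^{-J}\le3\bar x .$$
By Lemma \ref{tests}(c), the other terms have expected sum at most
$$2\sum_{j\ge1}2^j\min\{1,\bar x/2^j\}^{1+\alpha}\le4\bar x+\frac{2\bar x}{1-2^{-\alpha}}=O(\bar x/\alpha).$$
Here we summed separately over $2^j\le\bar x$ and $2^j>\bar x$.

{\it Case 2: $\bar x<2^{-J}$.} By (\ref{two}),
$$Y_j\le\min\{x_u,x_{u'},x_ux_{u'}\}=f_0(u)f_0(u')+\int_1^\infty{\bf 1}[x_u>s]\,{\bf 1}[x_{u'}>s]\,ds .$$
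Let $\mu_s$ be the fraction of questions with $x_u>s$. Then $\mu_s\le\bar x$ for $s\ge1$, and $\int_1^\infty\mu_s\,ds\le\bar x$. Lemma \ref{tests}(c) gives
$$\Ex Y_j\le2\bar x^{1+\alpha}+2\int_1^\infty\mu_s^{1+\alpha}ds\le4\bar x^{1+\alpha}.$$
Hence $\sum_j\Ex Y_j\le4J2^{-\alpha J}\bar x\le4\bar x/\alpha$. $\Box$

\subsection{Multiplying the two gaps}

\begin{theorem}\label{reduction}
Let $\ell$ and $C$ be integers with $4/\eta\le\ell\le M/2$ and $1\le C\le\log M$, and let $B=\lceil M/\ell\rceil$. In time $B^{O(\ell)}M^{2^{O(C)}}$ one can construct a number $R>0$ and a hypergraph $H$, on $n$ vertices, such that
\begin{enumerate}[(a)]
\item if $\varphi$ is satisfiable, then $\rho(H)=\Omega(\ell R)$;
\item if $\varphi$ is far, then $\rho(H)+n=O(R\log B/C)$.
\end{enumerate}
\end{theorem}

{\bf Proof.} Take $U,W,\mathcal P,\tau$ from Lemma \ref{outer}, and take $G,K,k$ from Lemma \ref{inner}. Put $p=|\mathcal P|$ and $s=\lceil\log(p+|W|)\rceil$. Then $s=O(\ell\log B)=O(M)=O(k)$.

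Replace $G$ by its product with the hypergraph of all subsets of an $s$-element set. Replace $K$ by $2^sK$ and $k$ by $k+s$. This multiplies the number of traces on any set by at most $2^s$, and by exactly $2^s$ if the set contains the new vertices. So (a) and (b) of Lemma \ref{inner} remain true. In addition, we now have $p\le K$, $s\le k$ and $|W|\,|V(G)|=O(K)$.

Take two disjoint copies of $W\times V(G)$, indicated by superscripts. Let $H$ be the tagged union, over $(X,X')\in\mathcal P$, of the families
$$F_{X,X'}=\{(X\times e)^1\cup(X'\times e')^2:\ e,e'\in E(G)\}.$$
It has $n=O(K)$ vertices and at most $pK^2$ edges, and the time bound follows. Put $R=\tau K^2/k$.

For a set $S$ of vertices of $H$, let $S^i_X$ be the projection to $V(G)$ of $S\cap(X\times V(G))^i$. The sets $(X\times e)^i$ and $(X\times f)^i$ have the same trace on $S$ exactly when $e$ and $f$ have the same trace on $S^i_X$. Consequently
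\begin{equation}\label{subst}
t(F_{X,X'},S)=t(G,S^1_X)\,t(G,S^2_{X'}).
\end{equation}

Suppose that $\varphi$ is satisfiable. Take $W_0$ from Lemma \ref{outer}(a), and take $S_0\subseteq V(G)$ with $|S_0|\le k$ and $t(G,S_0)=K$. Let $S$ consist of both copies of $W_0\times S_0$ and all the tags. Then $|S|\le3|U|k$, and (\ref{subst}) gives $t(H,S)=\Omega(\ell\tau|U|K^2)$. At most one trace is empty, so (a) follows.

Suppose that $\varphi$ is far. There is $\sigma=O(K/(Ck))$ such that $t(G,S')\le\sigma|S'|$ for every nonempty $S'$. Necessarily $\sigma\ge1$. Given a nonempty set $S$, let $n_a$ count its vertices with first coordinate $a\in W$, in both copies together. Put $x(a)=\sigma n_a/K$. Then
$$x(W)\le\sigma|S|/K\qquad\mbox{and}\qquad t(G,S^i_X)\le1+K\min\{1,x(X)\}.$$
By (\ref{subst}), Lemma \ref{outer}(b) and $p\le K$,
$$t(H,S)\le p+2pK\,x(W)+K^2\Phi(x)=O(\tau K\sigma\log B)\,|S|.$$
Since $n=O(K)$, we obtain $\rho(H)+n=O(\tau K\sigma\log B)=O(R\log B/C)$. $\Box$

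\medskip
{\bf Proof of Theorem \ref{hard}.} For (i), apply Lemma \ref{inner} with $C$ a large constant. The construction takes polynomial time. We have $\rho(G)\ge(K-1)/k$ if $\varphi$ is satisfiable, and $\rho(G)=O(K/(Ck))$ if it is far. The ratio of these bounds is $\Omega(C)$.

For (ii) and (iii), use Theorem \ref{reduction}, whose gap is $\Omega(C\ell/\log B)$. For (ii), choose a constant $d>1$ with $(d+1)(1-\xi)<d-1$, and take $C=1$ and $\ell=\lceil\log^dM\rceil$. The construction takes quasi-polynomial time, $\log N=O(\log^{d+1}M)$, and the gap is $\Omega(\log^{d-1}M)$. For large $M$, the gap exceeds $(\log N)^{1-\xi}$.

For (iii), suppose that a polynomial time algorithm approximates $\rho$ within $o(\log N\log\log N)$. Let $B_0$ be a large constant and take $\ell=\lceil M/B_0\rceil$, so that $B\le B_0$. Take $C=\lfloor c\log M\rfloor$, where the constant $c>0$ is small enough that the factor $M^{2^{O(C)}}$ is $2^{o(M)}$. The construction time and the size $N$ are then at most
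$$2^{O(M\log B_0/B_0)+o(M)} .$$
Fix $B_0$ so large that $N\le2^M$ and that constructing $H$ and running the algorithm take time $O(2^{\gamma M})$. The gap is $\Omega(M\log M)$, with a constant that may depend on $B_0$, whereas the approximation ratio is $o(M\log M)$. For large $M$, the algorithm therefore distinguishes satisfiable formulas from far ones. This contradicts Gap-ETH. $\Box$

\section{Applications to VC dimension and domination theory}

The applications in \cite{Sha} have counterparts with $\lambda$ in place of degeneracy. The first complements the bound $vc(H)\le\log\hat\delta(H)+1$ proved there, and is stronger when $\lambda(H)$ is much smaller than $\hat\delta(H)$.

\begin{co}
Every hypergraph satisfies $vc(H)\le\log\lambda(H)+\log\log4\lambda(H)+2$.
\end{co}

{\bf Proof.} Write $\lambda=\lambda(H)\ge1$ and $d=vc(H)$, and assume $d\ge1$. From $2^d-1\le\lambda d$ we get $2^d\le2\lambda d$. Since $d\le2\cdot2^{d/2}$, this gives $d\le2\log4\lambda$. Substitute this into $d\le\log\lambda+1+\log d$. $\Box$

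\medskip
A {\it distinguishing transversal} is a set on which all edges have distinct nonempty traces. Let $dt(H)$ be the smallest size of such a set. For a graph $\Gamma$ with at least one edge, let $H^c$ and $H^o$ be the hypergraphs of its closed and open neighborhoods. The parameters $\gamma^{ID}(\Gamma)$ and $\gamma^{OLD}(\Gamma)$ are the smallest sizes of a set on which the closed, respectively open, neighborhoods of all vertices have distinct nonempty traces. The parameter $\gamma^{LD}(\Gamma)$ requires this only for the vertices outside the set.

\begin{co}
If $\emptyset\notin E$, then
$$dt(H)\ge\frac m{\lambda(H)}\qquad\mbox{and}\qquad dt(H)\ge\frac{m+1-|A_j|}{\Lambda_j}\quad(1\le j\le z).$$
For a graph $\Gamma$ with $n$ vertices and at least one edge, whenever the parameters are defined,
$$\gamma^{ID}(\Gamma)\ge\frac n{\lambda(H^c)},\qquad\gamma^{OLD}(\Gamma)\ge\frac n{\lambda(H^o)},\qquad\gamma^{LD}(\Gamma)\ge\frac n{1+\min\{\lambda(H^c),\lambda(H^o)\}}.$$
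\end{co}

{\bf Proof.} A distinguishing transversal has $m$ nonempty traces, so Theorems \ref{main} and \ref{full}(i) give the first two bounds. The next two follow in the same way. A set $S$ as in the definition of $\gamma^{LD}$ has at least $n-|S|$ nonempty traces in both $H^c$ and $H^o$, which gives the last bound. $\Box$

\medskip
Finally, the approximation threshold is the same for graphs.

\begin{co}
For graphs with $N$ vertices and at least one edge, $\rho(H^o)$ and $\rho(H^c)$ can be approximated within $O(\log N\log\log N)$ in polynomial time. Parts (ii) and (iii) of Theorem \ref{hard} hold for both parameters.
\end{co}

{\bf Proof.} The algorithm is that of Theorem \ref{main}. For the lower bounds, let $\Gamma$ be the incidence graph of the hypergraph $H=(V,E)$ in Theorem \ref{reduction}. On a nonempty set $S$ of vertices of $\Gamma$, the open neighborhoods of the members of $E$ have at most $\rho(H)|S|$ nonempty traces. Those of the members of $V$ have at most $n$. Hence
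$$\rho(H)\le\rho(H^o)\le\rho(H)+n,$$
and both parts of Theorem \ref{reduction} carry over to $\rho(H^o)$. The open and closed neighborhoods of a vertex outside $S$ have the same trace on $S$, so $|\rho(H^c)-\rho(H^o)|\le1$. Both parameters are at least $1$, so they differ by at most a factor $2$. The proof of Theorem \ref{hard}(ii) and (iii) now applies to each. $\Box$

\end{document}
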